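\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\partial}
\newcommand{\md}{\mathrm{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\mdiv}{\operatorname{div}}
\newcommand{\mcurl}{\operatorname{curl}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\eps}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\vr}{\varrho}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fd}{\mathfrak{d}}
\newcommand{\bF}{\mathbb{F}}
\newcommand{\pf}{\noindent{\bf Proof.}\; }
\newcommand{\epf}{\hfill$\square$\medskip}
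\begin{document}

\title{Tracking Arbitrary Motions by Shape Design\\ for the Time-dependent Navier--Stokes Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.\;} We study which time-dependent flows can be produced by placing a fixed rigid body in a steady uniform stream. In three dimensions and at every Reynolds number, all incompressible motions can be approximated in this way. Given a continuous path of divergence free fields with the correct initial value and normal trace, we construct a smooth body, diffeomorphic to a ball and of arbitrarily small volume, such that every Leray--Hopf solution around it stays arbitrarily close to the path in $L^2$, uniformly on the given time interval. Thus the Navier--Stokes system is globally approximately controllable by the shape of its domain, and the optimal value of the velocity tracking problem does not depend on the viscosity, the body force or the initial velocity. The theorem is false for the Stokes system, and false for a connected body in the plane.\\[8pt]
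{\bf Keywords.\;} shape optimization; approximate controllability; relaxation; homogenization; time-dependent Navier--Stokes equations.\\[8pt]
{\bf AMS subject classifications.\;} 35Q30, 49Q10, 35B27, 93B05.

\section{Introduction}

A hull, a wing or a guide vane is built once, while the flow around it keeps changing. In the tracking form of the design problem, one prescribes a velocity field $y_d(x,t)$ and looks for a rigid body whose flow is as close as possible to $y_d$. The control is a set that does not depend on time, whereas the target is a function of space and time. It is natural to ask how close to the target one can get, and whether the answer becomes worse as the Reynolds number grows.

Shape gradients for viscous flow go back to Pironneau \cite{pir}. Gao, Ma and Zhuang \cite{gmz}, whose formulation is our starting point, computed them for the time-dependent tracking problem in the plane. Their descent method recovered a known body at low Reynolds number and failed to do so at a higher one. Existence of minimizers is usually obtained after adding a geometric restriction or a penalty of perimeter type (see \cite{hks} and its references). Controllability by a fixed shape was studied by Chenais and Zuazua \cite{cz} for an elliptic equation, by Touboul \cite{tou} for the heat and wave equations, and by Leith\"auser, Pinnau and Fe\ss ler \cite{lpf} for steady flow problems. At the continuous level, these results concern the linearization with respect to the shape. Global controllability theorems for the Navier--Stokes system, such as \cite{cms,noslip}, use controls that vary in time.

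In this paper we treat the nonlinear problem in three dimensions, with no smallness assumption. We prove that a fixed shape approximately controls the whole trajectory, and not only its final state. To our knowledge, no global result of this kind was known even for the final state.

The proof replaces a time-dependent force by successively poorer controls. The first is a steady force together with a steady matrix friction coefficient of arbitrary sign. It creates thin fluid films that keep time and push the outer flow without feeling it. Next, the matrix is produced from ordinary scalar friction by clouds of small steady vortices; here the convective term is essential. Then the steady force is produced by a thin porous pipe, which takes its power from the incoming stream. Finally, the friction is produced by a solid.

Several ideas come from earlier work. Friction as a limit of small holes is due to Cioranescu and Murat \cite{cm} and, for fluids, to Allaire \cite{all}, and we follow their method of oscillating test functions. Effective linear terms created by a small-scale drift appear in work of Tartar (see \cite{bg}) and of Frisch, She and Sulem \cite{fss}. Amplification by a zero-energy resonance is the mechanism behind point interactions \cite{alb}. Our wall corrector is of the type used in \cite{jm}, and exact shear flows over conformally mapped walls were found by Richardson \cite{ric}. Building a closure by repeated homogenization is the strategy of Camar-Eddine and Seppecher \cite{cs} in elasticity.

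In section 2 we state the main theorem and prove a stability lemma for weak solutions. Section 3 contains the construction. In section 4 we compute the optimal value of the tracking problem and give three counterexamples which delimit the theorem.

\section{Preliminaries and statement of the problem}

\subsection{Notations}

Let $D\subset\R^3$ be a bounded connected open set with smooth boundary. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the product and norm of $L^2$, and $\norm\cdot_p$ for the norm of $L^p$. We set
\begin{gather*}
H=\{w\in L^2(D)^3:\ \mdiv w=0,\ w\cdot n=0\text{ on }\p D\},\\
V=\{w\in H^1_0(D)^3:\ \mdiv w=0\},\qquad V_G=\{w\in V:\ w=0\text{ a.e. on }G\}.
\end{gather*}
The space $V$ carries the product $(\md w,\md\vp)$, and $A:V\to V'$ is the Stokes operator. For $b(u,v,z)=\int(\md v\cdot u)\cdot z\dd x$, Ladyzhenskaya's inequality gives
\begin{equation}\label{lad}
|b(w,w,u)|\le c\norm{\md w}^2+C_c\norm u_4^8\norm w^2\qquad(w\in V,\ c>0).
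\end{equation}
We denote by $\cG$ the fundamental tensor of the Stokes system, by $B$ the unit ball, and by $\dot V$ the space of divergence free fields in $L^6(\R^3)$ with gradient in $L^2$.

Let $u$ be divergence free, with no flux through the spheres about a given point. We write $\cT_Ru$ for its truncation at radius $R$: multiply by a cutoff equal to $1$ for $|x|\le R$ and to $0$ for $|x|\ge2R$, and restore the divergence by Bogovski\u\i's operator in the annulus. This operation is linear, commutes with dilations and preserves Sobolev regularity. For these facts and for standard Stokes theory we refer to \cite{gal,tem}.

\subsection{Statement of the shape optimization problem}

A {\bf body} is a compact set $S\subset D$ with smooth boundary such that $\Omega=D\setminus S$ is connected. Given $\alpha>0$, $T>0$ and $f\in L^2((0,T)\times D)^3$, the state system is
\begin{equation}\label{ns}
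\left\{\begin{array}{ll}
\p_ty-\alpha\Delta y+\md y\cdot y+\nabla p=f,\quad\mdiv y=0&\text{in }\Omega\times(0,T),\\
y=y_\infty&\text{on }\p D\times(0,T),\\
y=0&\text{on }\p S\times(0,T),\\
(y(0)-y_0,\vp)=0&\text{for all }\vp\in V_S.
\end{array}\right.
\end{equation}
The last line says that $y(0)$ is the projection of $y_0$ on the divergence free fields in $\Omega$ with the prescribed normal trace. We extend $y$ by zero in $S$. A Leray--Hopf solution is a weakly continuous weak solution which satisfies the energy inequality after a steady lifting of the boundary data is subtracted. Such solutions exist for every body. The cost functional is
\[
J_1(\Omega)=\frac12\int_0^T\!\!\int_\Omega|y-y_d|^2\dd x\dd t .
\]

We assume that the stream is steady, and uniform where it first meets $D$:
\begin{itemize}
\item[(H)] $y_\infty$ is the trace of $h=\mcurl\Psi_\infty$ with $\Psi_\infty\in C^\infty(\bar D)^3$. There are a vector $e\ne0$ and a number $c_1>\min_{\bar D}e\cdot x$ such that $h=e$ on $D\cap\{e\cdot x<c_1\}$.
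\end{itemize}
The main example is the uniform stream $y_\infty=e$.

\begin{theorem}\label{main}
Assume {\rm(H)}. Let $y_0\in h+H$, and let $y_d\in C([0,T];h+H)$ satisfy $y_d(0)=y_0$. For every $\eps>0$ there is a body $S$, diffeomorphic to a closed ball and of volume less than $\eps$, such that every Leray--Hopf solution of \eqref{ns} satisfies
\[
\sup_{0\le t\le T}\norm{y(t)-y_d(t)}_{L^2(D)}<\eps .
\]
\end{theorem}

In particular, the final states $y(T)$ obtained by varying $S$ are dense in $h+H$. After rescaling velocity and time, we assume $\alpha=1$ until the end of section 3.

\subsection{Relaxed state systems}

A {\bf system} is a quadruple $\cS=(X,a,Z,\ell)$. Here $X$ is a subspace of $V$ defined by a pointwise linear condition $P(x)w(x)=0$ a.e., so that $X=V\cap\bar X$, where $\bar X$ is the closure in $L^2$. Further, $a$ is a bounded bilinear form on $X$, the field $Z\in L^4$ is divergence free, and $\ell\in V'$.

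For $\delta\ge0$, a {\bf $\delta$-solution} is a field $y=Z+w$, with $w\in L^2(0,T;X)$ weakly continuous in $L^2$, such that for all $t\in[0,T]$ and $\vp\in X$
\begin{gather}
(y(t)-y_0,\vp)+\int_0^t\big[a(w,\vp)-b(y,\vp,y)-\langle\ell+f,\vp\rangle\big]=0,\label{weak}\\
\begin{aligned}
\fd(t):={}&\tfrac12\norm{y_0-Z}^2+\delta-\tfrac12\norm{w(t)}^2\\
&-\int_0^t\big[a(w,w)-b(y,w,Z)-\langle\ell+f,w\rangle\big]\ge0 .
\end{aligned}\label{energy}
\end{gather}
Taking $\vp=v$ in \eqref{weak} shows that $y$ and $\fd$ are unchanged if $(Z,\ell)$ is replaced by $(Z+v,\ell-a(v,\cdot))$ with $v\in X$. We use this freedom without comment. The error of a system is
\[
\cE_\delta(\cS)=\sup\big\{\norm{y(t)-y_d(t)}^2+2\fd(t):\ y\text{ is a $\delta$-solution},\ 0\le t\le T\big\}.
\]
A family of systems {\bf tracks} if the infimum of $\cE_0$ over the family is zero.

For a bounded matrix field $M$ and a steady force $F\in L^2$, put
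\[
a_M(w,\vp)=(\md w,\md\vp)+(Mw,\vp),\qquad\cN(M,F)=(V,a_M,Z,F+\Delta Z-MZ),
\]
with any $Z\in h+V$. This is the equation $\p_ty-\Delta y+\md y\cdot y+My+\nabla p=f+F$ in all of $D$. Leray--Hopf solutions of \eqref{ns} are $0$-solutions of $(V_S,a_0,Z,\Delta Z)$, where $Z\in h+V$ vanishes on $S$. By cutting off $\Psi_\infty$, we can make $Z$ vanish on any given compact subset of $D$.

We write $\cS_n\to\cS$ if there are $\lambda,c>0$ such that, with $a^\lambda=a+\lambda(\cdot,\cdot)$, the following hold.
\begin{itemize}
\item[(i)] $a_n^\lambda(w,w)\ge c\norm{\md w}^2$ on $X_n$, and likewise for $a$ on $X$.
\item[(ii)] $R_ng\rightharpoonup Rg$ in $L^2$ for all $g\in L^2$, where $R_ng\in X_n$ is defined by $a_n^\lambda(R_ng,\cdot)=(g,\cdot)$ on $X_n$, and $R$ is defined likewise.
\item[(iii)] If $v_n\in X_n$ and $a_n^\lambda(v_n,v_n)$ is bounded, all weak limit points of $v_n$ lie in $X$.
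\item[(iv)] $Z_n\to Z$ in $L^4$ and $\ell_n\to\ell$ in $V'$.
\end{itemize}
Condition (ii) is equivalent to the same condition for the adjoints $R_n^*$. Passing to the limit in the equation for $R_ng$ shows that (i)--(iii) hold, with $a=a_M$, in three elementary cases:
\begin{itemize}
\item[(a)] $X_n=X$ and $a_n=a_{M_n}$, where $M_n\to M$ boundedly a.e.;
\item[(b)] $a_n=a_M$, and $X_n\subset X$ with $\operatorname{dist}_V(\vp,X_n)\to0$ for all $\vp\in X$;
\item[(c)] $X_n=V$, $a_n=a_{M+\mu_nP}$ and $X=\{Pw=0\}$, where $P(x)$ is an orthogonal projection and the bounded functions $\mu_n\ge0$ tend to $\infty$ a.e. on $\{P\neq0\}$.
\end{itemize}

\begin{lemma}\label{stab}
Let $\cS_n\to\cS$. Give $\cS_n$ the initial datum $y_0^n$, where $y_0^n\rightharpoonup y_0$ in $L^2$ and $\limsup(\frac12\norm{y_0^n-y_0}^2+\delta_n)\le\delta$. Then $\limsup\cE_{\delta_n}(\cS_n)\le2\cE_\delta(\cS)$.
\end{lemma}

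\pf Let $y_n=Z_n+w_n$ be $\delta_n$-solutions; we pass to subsequences freely. By \eqref{energy}, \eqref{lad} and Gronwall's lemma, $\sup_t\norm{w_n}$ and $\int_0^Ta_n^\lambda(w_n,w_n)$ are bounded. Let $w$ be a weak limit in $L^2(0,T;V)$, and let $\Pi$ be the projection of $L^2$ onto $\bar X$. By (iii) and Rellich's theorem, $\norm{v-\Pi v}^2\le o(1)a_n^\lambda(v,v)$ on $X_n$. Hence $w_n-\Pi w_n\to0$ in $L^2(0,T;L^2)$, and $w\in L^2(0,T;X)$.

Test \eqref{weak} with $R_n^*g$, for which $a_n^\lambda(w_n,R_n^*g)=(w_n,g)$. It follows that $(w_n,R_n^*g)$ is bounded in $W^{1,4/3}(0,T)$. Now $R_n^*g\rightharpoonup R^*g$ in $V$, and the range of $R^*$ is dense in $X$. So $w$ is weakly continuous, and $(w_n(t),\vp)\to(w(t),\vp)$ uniformly in $t$ for each $\vp\in\bar X$. Together with the bound in $L^2(0,T;V)$, this gives $w_n\to w$ in $L^2(0,T;L^2)$, and then in $L^2(0,T;L^4)$. We can now pass to the limit, and \eqref{weak} holds for $w$.

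Let $g$ be a step function of $t$ with values in $L^2$, and put $\vp_n=R_ng$, $\vp=Rg$. Equation \eqref{weak} for $w_n$ and for $w$ shows that $\int_0^ta_n(w_n,\vp_n)\to\int_0^ta(w,\vp)$, since all its other terms converge. Also $a_n^\lambda(\vp_n,w_n-\vp_n)=(g,w_n-\vp_n)$. Expanding $a_n^\lambda(w_n-\vp_n,w_n-\vp_n)\ge0$, we obtain
\[
\liminf\int_0^ta_n^\lambda(w_n,w_n)\ge\int_0^t\big[a^\lambda(w,\vp)+a^\lambda(\vp,w-\vp)\big].
\]
Letting $\vp\to w$ in $L^2(0,T;X)$ turns the right side into $\int_0^ta^\lambda(w,w)$. As $a_n^\lambda\ge0$, we may also replace $t$ on the left by $t_n\to t$. The remaining integrals in \eqref{energy} converge uniformly in $t$.

Put $r_n=w_n(t_n)-w(t)$. Since $(r_n,w(t))\to0$, we conclude that
\[
\limsup\big(\norm{r_n}^2+2\fd_n(t_n)\big)\le2\fd(t).
\]
Thus $y=Z+w$ is a $\delta$-solution. Finally $\norm{y_n(t_n)-y_d(t_n)}^2\le2\norm{y(t)-y_d(t)}^2+2\norm{r_n}^2+o(1)$, and the lemma follows.\epf

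Consequently, if each member of a tracking family is a limit of members of a second family, then the second family tracks.

\subsection{Forces carried by curves}

Near a smooth embedded arc or circle $\Gamma\subset D$ we use the arclength $s$, the distance $\vr$ to the curve and the angle $\vartheta$ around it. A function $\Psi(s,\vr)$ defines the divergence free field $\mathsf u[\Psi]=\nabla\vartheta\times\nabla\Psi$. Where $\Gamma$ is straight,
\[
\mathsf u[\Psi]=\vr^{-1}(-\p_\vr\Psi\,e_s+\p_s\Psi\,e_\vr).
\]

\begin{lemma}\label{cut}
Let $u$ be smooth and divergence free. For small $r$ there are smooth divergence free fields $u^r$ which vanish within distance $2r$ of $\Gamma$ and satisfy $u^r-u\to0$ in $V$. They differ from $u$ only on those normal discs of radius $\sqrt r$, along a slight prolongation of $\Gamma$, on which $u\not\equiv0$. If $u=e$ near a straight part of $\Gamma$ parallel to $e$, then $u^r$ is a nonnegative multiple of $e$ there.
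\end{lemma}

\pf Poincar\'e's homotopy formula along the normal discs gives a smooth potential $\Xi$ with $\mcurl\Xi=u$ and $\Xi=O(\vr)$. It vanishes on each disc on which $u$ does. Take a nonincreasing $\eta(\vr)$, equal to $1$ for $\vr\le2r$ and to $0$ for $\vr\ge\sqrt r$, with $\vr|\eta'|+\vr^2|\eta''|\le C/|\log r|$. Put $u^r=u-\mcurl(\eta\chi\Xi)$, where the fixed function $\chi(s)$ cuts off the prolongation. Then $\norm{\md(u^r-u)}^2\le C/|\log r|$. In the last case, $u^r=(1-\eta-\vr\eta'/2)e$.\epf

We use two kinds of line forces $\nu$. Below, $r\ge0$ is small and $\chi(\vr)$ is a cutoff with small support, equal to $1$ near $0$.

A {\bf ring} is a circle with the measure $\nu=e_\theta\dd s$, where $(R,\theta,z)$ are cylindrical coordinates about its axis. We put
\[
k^r=\chi(\vr)\log\frac1{\max(\vr,r)}\,e_\theta,\qquad-\Delta k^r=\nu^r+g^r .
\]
Here $\nu^r$ is $r^{-1}e_\theta$ times the surface measure of $\{\vr=r\}$, and $\nu^0=2\pi\nu$. The remainders satisfy $|g^r|\le C/\vr$ and converge pointwise as $r\to0$.

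A {\bf rod} is an oriented segment with the measure $\nu=\mathsf a(s)e_s\dd s$, where $\mathsf a\ge0$ is smooth and supported inside the segment. We put
\[
\Phi_r(\vr)=\chi(\vr)\int_r^\vr\tau\log\frac1\tau\dd\tau,\qquad k^r=1_{\vr>r}\,\mathsf u[-\mathsf a\Phi_r].
\]
Then $k^r=1_{\vr>r}k^\sharp+k^{\flat,r}$, where $k^\sharp=\mathsf a\chi\log(1/\vr)e_s$ and $k^{\flat,r}\in H^1_0$ has gradient $O(1+|\log\vr|)$ uniformly in $r$. We set $g^r=-1_{\vr>r}\Delta k^\sharp-\Delta k^{\flat,r}$.

In both cases $k^0$ is divergence free, and by dominated convergence
\begin{equation}\label{kconv}
k^r\to k^0\text{ in }L^4,\qquad g^r\to g^0\text{ in }H^{-1},\qquad-\Delta k^0=2\pi\nu+g^0 .
\end{equation}
The field $v_\Gamma=k^0-A^{-1}g^0$ is the Stokes flow driven by $2\pi\nu$. It does not depend on $\chi$.

\begin{lemma}\label{dense}
Any finite set of elements of $V$ can be approximated in $L^4$ by linear combinations of the fields $v_\Gamma$ of finitely many disjoint rings. The same holds for rods.
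\end{lemma}

\pf The map $x\mapsto v_{\Gamma+x}$ is continuous into $L^4$. So disjointness can be achieved by small translations. Moreover, the closed span contains the averages $\int\zeta(x)v_{\Gamma+x}\dd x=2\pi A^{-1}(\zeta*\nu)$, for smooth $\zeta$ with small support. Suppose that $u\in V$ is orthogonal in $V$ to all of these. Shrinking $\Gamma$ gives $\mcurl u=0$ for rings and $u=0$ for rods. In both cases $u=0$.\epf

\section{Relaxation approach}

We prove Theorem \ref{main} by showing that four families of systems track, each more restricted than the one before.

\subsection{Tracking with a steady matrix coefficient}

\begin{theorem}\label{th:matrix}
The systems $\cN(M,F)$ with $M\in C_c(D;\R^{3\times3})$ and $F\in L^2$ track.
\end{theorem}

\pf {\it Step 1: a reference flow driven by tori.} Fix $\eps\in(0,1)$ and take $Y\in h+C^1([0,T];V)$ with $\sup_t\norm{Y-y_d}<\eps$. Let $0<\gamma<\eps$. By changing $Y$ on a very short initial interval, we can arrange that
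\[
\norm{Y(0)-y_0}<\gamma,\qquad\sup_t\norm{Y-y_d}<3\eps,\qquad\norm Y_{L^8(0,T;L^4)}\le C_\eps,
\]
with $C_\eps$ independent of $\gamma$.

Choose $\hat Y\in C^1([0,T];V)$ such that $A\hat Y$ is within $\gamma/2$ of $\p_tY-\Delta Y+\md Y\cdot Y-f$ in $L^2(0,T;V')$. By Lemma \ref{dense}, there are disjoint rings $\Gamma_i$ and functions $q_i\in C^1[0,T]$ such that $\sum q_iv_{\Gamma_i}$ is as close as we wish to $\hat Y$ in $C^1([0,T];L^4)$. We take cutoffs with disjoint supports, and a smooth $Z\in h+V$ vanishing near the rings.

Let $\Pi^r$ be the orthogonal projection of $V$ onto the fields vanishing on the solid tori $\mathbb T_i=\{\vr_i<2r\}$. By Lemma \ref{cut}, $\Pi^r\to\mathrm I$ strongly. Put
\[
u=Z+\Pi^r\Big(Y-Z-\hat Y-\sum q_iA^{-1}g_i^0\Big)+\sum q_ik_i^r .
\]
As $r\to0$, \eqref{kconv} gives $u\to Y-\hat Y+\sum q_iv_{\Gamma_i}$ in $C^1([0,T];L^4)$, and $-\Delta u-\sum q_i\nu_i^r\to-\Delta Y-A\hat Y$ in $C([0,T];V')$. We can therefore fix the rings and then $r$ so that $\sup_t\norm{u-Y}_4<\gamma$ and
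\begin{equation}\label{ref}
\p_tu-\Delta u+\md u\cdot u=f+F_1\ \text{ in }V',\qquad\Big\lVert F_1-\sum q_i\nu_i^r\Big\rVert_{L^2(0,T;V')}<\gamma .
\end{equation}
On each $\mathbb T_i$ the field $u$ is Lipschitz, axisymmetric and parallel to $e_\theta$.

{\it Step 2: films.} In a torus write $R=R_0+\vr\cos\omega$ and $z=\vr\sin\omega$. The volume element is $R\vr\dd\vr\dd\omega\dd\theta$, and the frame $(e_\vr,e_\omega,e_\theta)$ does not depend on $\vr$. A film is a shell $\bF=\{\vr_0<\vr<\vr_0+\sigma\}$ inside $\{r<\vr<2r\}$. We write $\norm\cdot_\bF$ for the norm of $L^2(\bF)$.

The fields $g(\vr)R^{-1}e_\omega$ with $g\in H^1_0(\vr_0,\vr_0+\sigma)$ belong to $V$. Their squared $L^2$ norm is $\int\mathcal Ig^2\dd\vr$, where $\mathcal I(\vr)=2\pi\vr\int_0^{2\pi}R^{-1}\dd\omega$. Let $\psi=gR^{-1}e_\omega$ minimize $\norm{\md\psi}^2$ among those with $\norm\psi=1$, and let $\Lambda$ be the minimum.

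The trial function $\mathcal I^{-1/2}\sin(\pi(\vr-\vr_0)/\sigma)$ gives $\Lambda\le\pi^2\sigma^{-2}+C$. In particular $|g|\le C\sigma^{-1/2}$. Applying the one-dimensional Poincar\'e inequality to $(R\vr)^{1/2}\zeta$, we then get
\begin{equation}\label{poin}
\norm{\p_\vr\zeta}_\bF^2\ge(\Lambda-C_0)\norm\zeta_\bF^2\qquad(\zeta\in H^1_0(\bF)).
\end{equation}
The constant $C_0>0$ depends on the rings and on $r$, but not on $\vr_0$ or $\sigma$.

By uniqueness of the Laplace transform, the functions $1-e^{-\lambda t}$ with $\lambda\ge C_0$ span a dense subspace of $L^2(0,T)$. So there are finitely many $\kappa_j\in\R$, $\lambda_j\ge C_0$ and indices $i(j)$, $1\le j\le J$, such that
\[
F_2=\sum_j\kappa_j(1-e^{-\lambda_jt})\nu^r_{i(j)}\quad\text{satisfies}\quad\norm{F_2-F_1}_{L^2(0,T;V')}<2\gamma .
\]
Let $\bF_j$ be the film in $\mathbb T_{i(j)}$ with $\vr_0=r+2j\sigma$. We often drop the index $j$.

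Let $X$ consist of the $w\in V$ which satisfy $w_\vr=0$ on the films and are parallel to $e_\theta$ on the rest of the solid tori. Fix $\eta>0$. On each film put
\[
Mw=(\lambda-\Lambda)w_\omega e_\omega-\frac\kappa\eta\,\mathsf n\,w_\omega e_\theta,\qquad\mathsf n=\frac{\mathcal IRg}\vr,\qquad F=\eta\lambda\psi,
\]
and put $M=0$, $F=0$ elsewhere. Let $y=Z+w$ be a $0$-solution of $\cS_\sigma=(X,a_M,Z,F+\Delta Z)$. We let $\sigma\to0$ with everything else fixed. The estimates below are uniform in $y$.

{\it Step 3: bounds.} Outside the films, $w$ is axisymmetric on the solid tori, because it is divergence free and parallel to $e_\theta$. Let $\langle\cdot\rangle$ denote the mean over $\theta$. Define $\bar w=\langle w_\theta\rangle e_\theta$ on the solid tori and $\bar w=w$ elsewhere. Then $\bar w\in X$, and $\tilde w=w-\bar w$ is supported in the films.

On a solid torus, $\bar w$ is the average of $w$ over the rotations about the axis and, with a minus sign, the reflections in meridian planes. Hence the splitting $w=\bar w+\tilde w$ is orthogonal in both $L^2$ and $V$. Averaging with the plus sign gives $\langle w_\omega\rangle e_\omega$. This field is divergence free, so it has the form $\bar g(\vr)R^{-1}e_\omega$. It follows that
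\begin{equation}\label{eig}
(\md w,\md\psi)=\Lambda(w,\psi),\qquad a_M(w,\psi)=\lambda(w,\psi)\qquad(w\in X).
\end{equation}
It also follows that, if $v\in X$ and $v=\bar v$,
\begin{equation}\label{coupl}
\int_\bF\mathsf n\,w_\omega v_\theta\dd x=\int\mathcal Ig\bar g\,\langle\nu^\vr,v\rangle\dd\vr=(w,\psi)\langle\nu^r,v\rangle+O(\sigma^{1/2})\norm w\norm{\md v}.
\end{equation}

Put $\cD=\norm{\md w}^2-\sum\norm{\p_\vr w_\omega}_\bF^2$. It controls $\md\bar w$, $\p_\vr\tilde w_\theta$ and the tangential derivatives of $\tilde w$. By the trace and Poincar\'e inequalities,
\begin{equation}\label{thin}
\norm{\bar w}_\bF^2\le C\sigma\cD,\qquad\norm{\tilde w_\theta}_\bF^2\le C\sigma^2\cD,\qquad\norm{\p_\theta w_\omega}_\bF^2\le C(\cD+\norm w^2).
\end{equation}
Since $|\mathsf n|\le C\sigma^{-1/2}$, \eqref{poin} and \eqref{thin} give $a_M(w,w)\ge\cD-C\norm w\cD^{1/2}$. The terms of \eqref{energy} that contain $Z$ involve only $\bar w$. Hence
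\begin{equation}\label{apr}
\sup_t\norm w^2+\int_0^T\cD\dd t\le C .
\end{equation}

{\it Step 4: the films keep time.} In a film both $w$ and $\psi$ are tangent to the tori $\vr=\text{const}$. So only the normal component of $\mcurl w$ enters in
\[
b(w,\psi,w)=-\int(\mcurl w\times w)\cdot\psi=\pm\int\big(\p_\omega(Rw_\theta)-\vr\,\p_\theta w_\omega\big)\,w_\theta\,\frac gR\dd\vr\dd\omega\dd\theta .
\]
The first integrand is $\frac12gR^{-2}\p_\omega(Rw_\theta)^2$, and we integrate it by parts in $\omega$. In the second we may replace $w_\theta$ by $\tilde w_\theta$, because $\bar w_\theta$ does not depend on $\theta$. Then \eqref{thin} yields
\[
|b(w,\psi,w)|\le C\sigma^{1/2}(\cD+\norm w^2).
\]
Moreover $\psi\rightharpoonup0$ in $L^2$. By \eqref{weak}, \eqref{eig} and \eqref{apr}, the amplitude $c_j=(w,\psi_j)$ satisfies
\begin{equation}\label{clock}
c_j(0)\to0,\qquad c_j'+\lambda_jc_j-\eta\lambda_j\to0\ \text{ in }L^1(0,T).
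\end{equation}
Thus $c_j\to\eta(1-e^{-\lambda_jt})$ uniformly, whatever the outer flow does.

{\it Step 5: the outer flow.} Write $w=\bar w+\sum c_j\psi_j+w'$ and $\bar y=Z+\bar w$. By \eqref{eig}, this splitting is orthogonal in $L^2$ and in $V$. By \eqref{poin}, $\norm{\md w'}^2+\sum(\lambda-\Lambda)\norm{w'_\omega}_\bF^2\ge0$. Using \eqref{coupl} and \eqref{thin}, we get
\[
a_M(w,w)\ge\norm{\md\bar w}^2+\sum\lambda_jc_j^2-\sum\frac{\kappa_j}\eta c_j\langle\nu^r_{i(j)},\bar w\rangle-C\sigma^{1/2}\norm w\cD^{1/2}.
\]
Insert this in \eqref{energy}. The terms $\frac12c_j^2+\int(\lambda_jc_j^2-\eta\lambda_jc_j)$ tend to zero by \eqref{clock}, and so does $\int(f,\tilde w)$. Hence
\begin{multline*}
\tfrac12\norm{\bar w}^2+\tfrac12\norm{w'}^2+\fd+\int_0^t\big[\norm{\md\bar w}^2-b(\bar y,\bar w,Z)-\langle\Delta Z+f+F_2,\bar w\rangle\big]\\
\le\tfrac12\norm{y_0-Z}^2+o(1).
\end{multline*}

Next use $v=u-Z\in C^1([0,T];X)$ as a time-dependent test function in \eqref{weak}. On the solid tori, $(\md v\cdot\xi)\cdot\xi=R\,\xi_\theta\,\xi\cdot\nabla(v_\theta/R)$. So by \eqref{thin} the films contribute $o(1)$ to the convective term. With \eqref{coupl} we find
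\begin{multline*}
(\bar w,v)(t)+\int_0^t\big[(\md\bar w,\md v)-(\bar w,\p_tv)-b(\bar y,v,\bar y)-\langle\Delta Z+f+F_2,v\rangle\big]\\
=(y_0-Z,v(0))+o(1).
\end{multline*}
From the preceding inequality subtract this identity, and also \eqref{ref} tested with $\hat y=\bar y-u$. The result is
\begin{multline*}
\tfrac12\norm{\hat y}^2+\tfrac12\norm{w'}^2+\fd+\int_0^t\norm{\md\hat y}^2\\
\le\tfrac12\norm{y_0-u(0)}^2+\int_0^t\big[b(\hat y,\hat y,u)+\langle F_2-F_1,\hat y\rangle\big]+o(1).
\end{multline*}
By \eqref{lad} and Gronwall's lemma, the left side is at most $C_\eps\gamma^2+o(1)$, with $C_\eps$ independent of $\gamma$ and of all later choices. Therefore
\[
\limsup_{\sigma\to0}\cE_0(\cS_\sigma)\le C\eps^2+C_\eps\gamma^2+CJ\eta^2
\]
with an absolute constant $C$. Choosing $\eps,\gamma,\eta$ in this order, we see that the systems $\cS_\sigma$ track. By Lemma \ref{stab} and case (c), the constraint can be replaced by a penalty term in $M$. By case (a), $M$ can then be made continuous with compact support.\epf

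\subsection{Clouds of small devices}

A {\bf device} is either the solid ball $\bar B$, or a pair $(U,m)$ supported in $\bar B$. In the second case $U$ is smooth and divergence free, $m$ is a bounded matrix field, and we require that the form
\[
\fa(w,\vp)=(mw,\vp)-b(U,\vp,w)-b(w,\vp,U)
\]
satisfy, for some $c_0\in(0,1)$,
\begin{equation}\label{coer}
\norm{\md w}^2+\fa(w,w)\ge c_0\norm{\md w}^2\qquad(w\in\dot V).
\end{equation}
For $\xi\in\R^3$, the corrector $W^\xi\in\xi+\dot V$ solves $(\md W^\xi,\md\vp)+\fa(W^\xi,\vp)=0$ for all $\vp\in\dot V$. For the solid ball we put $\fa=0$, and $W^\xi$ is the Stokes flow past it.

Outside $B$ the corrector solves the Stokes system. Hence \cite[Chapter V]{gal}
\begin{equation}\label{far}
W^\xi=\xi-\cG K\xi+O(|x|^{-2}),
\end{equation}
with the corresponding expansions of the derivatives and the pressure. We call $K$ the {\bf drag matrix}. For the ball $K=6\pi\mathrm I$. For a pair $K\xi=\int mW^\xi$, since the terms containing $U$ are divergences.

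Take finitely many devices with drag matrices $K_j$, functions $0\le\theta_j\in C_c(D)$, and distinct points $t_j\in[0,1)^3$. At each $x_i\in\eps(\mathbb Z^3+t_j)$ with $\theta_j(x_i)>0$, place the $j$-th device with size $\rho_i=\eps^3\theta_j(x_i)$. This means a ball of radius $\rho_i$, or the pair $(\rho_i^{-1}U,\rho_i^{-2}m)((x-x_i)/\rho_i)$. Let $U_\eps,m_\eps,\fa_\eps$ be the sums over $i$, and let $X_\eps$ consist of the fields of $V$ which vanish on the solid balls.

\begin{lemma}\label{cloud}
For every bounded $M_0$, the pairs $(X_\eps,a_{M_0}+\fa_\eps)$ satisfy {\rm(i)--(iii)} as $\eps\to0$, with limit $(V,a_M)$, where $M=M_0+\sum\theta_jK_j$.
\end{lemma}

\pf Condition (iii) is trivial. Fix $c>0$ such that the balls $B_i=B(x_i,2c\eps)$ are disjoint.

To prove (i), rescale $B_i$ by $\rho_i$, so that its radius tends to infinity uniformly in $i$. Let $E$ and $\xi_0$ be the Dirichlet integral and the mean of $w$ on the rescaled ball. One of the annuli $2^k<|x|<2^{k+1}$, $n\le k<2n$, carries Dirichlet integral at most $E/n$. Let $\xi$ be the mean of $w$ on it, and let $v=\cT_{2^k}(w-\xi)$. The Poincar\'e and Sobolev inequalities give
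\[
\norm{\md v}^2\le(1+C/n)E,\qquad|\xi-\xi_0|^2\le C2^{-n}E .
\]
On $B$ we have $w=v+\xi$. So for a large fixed $n$, \eqref{coer} gives
\[
\fa(w,w)\ge-(1-c_0)\norm{\md v}^2-C|\xi|(\norm{\md v}+|\xi|)\ge-(1-c_0/2)E-C|\xi_0|^2 .
\]
Scale back and sum over $i$. Since $\rho_i|\xi_0|^2\le C\int_{B_i}|w|^2$, this proves (i).

To prove (ii), let $\vp\in V$ be smooth with compact support, and put $\xi_i=\vp(x_i)$. With truncations centered at $x_i$, define
\begin{gather*}
\vp'=\vp-\sum_i\cT_{\rho_i}(\vp-\xi_i),\qquad\vp_\eps=\vp'+\sum_i\phi_i,\\
\phi_i=\cT_{c\eps}\Big[W^{\xi_i}\Big(\frac{x-x_i}{\rho_i}\Big)-\xi_i\Big].
\end{gather*}
Then $\vp'\to\vp$ in $V$ and $\vp_\eps\in X_\eps$. Since $\sum\rho_i\le C$, we also have $\vp_\eps\rightharpoonup\vp$ in $V$.

Apply the Stokes system to $\cT_c\cG$, with the pressure cut off in the same annulus. The result is $\delta_0\mathrm I-\mathsf H$, where $\mathsf H$ is smooth and supported in the annulus. Integration gives $\int\mathsf H=\mathrm I$. By the corrector equation and \eqref{far}, for $v\in X_\eps$,
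\[
\sum_i(\md\phi_i,\md v)+\fa_\eps(\vp_\eps,v)=\sum_i\int_{B_i}\Big[\frac{\rho_i}{\eps^3}\mathsf H\Big(\frac{x-x_i}\eps\Big)K_{j(i)}\xi_i+O\Big(\frac{\rho_i^2}{\eps^4}\Big)\Big]\cdot v\dd x ,
\]
where $j(i)$ is the type of the device at $x_i$. The field in brackets is bounded and converges weakly in $L^2$ to $\sum\theta_jK_j\vp$. Hence $(a_{M_0}+\fa_\eps)(\vp_\eps,v_\eps)\to a_M(\vp,v)$ whenever $v_\eps\in X_\eps$ and $v_\eps\rightharpoonup v$ in $V$. The choice $v_\eps=R_\eps^*g$ identifies $v=R^*g$.\epf

A finite set of matrices $K_j$ {\bf positively spans} if every $3\times3$ matrix is a combination of them with nonnegative coefficients. Equivalently, the $K_j$ span and $\sum p_jK_j=0$ for some $p_j>0$. In that case $M=\sum\theta_j(M)K_j$ with continuous coefficients $0\le\theta_j(M)\le C|M|$. The property persists, with a uniform $C$, under small perturbations of the $K_j$.

\begin{lemma}\label{rot}
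There are finitely many devices $(U,m)$, with $m$ a nonnegative scalar, whose drag matrices positively span.
\end{lemma}

\pf Let $\mathcal U$ be the set of divergence free $U\in C_c^\infty(B\setminus\{0\})$ with $|x||U|\le1/8$. By Hardy's inequality, \eqref{coer} holds with $c_0=1/2$ if $U\in\mathcal U$ and $m\ge0$. For the device $(U,0)$ define the matrix $L(U)$ by $L(U)\xi=W^\xi(0)$.

We first nest two devices. Let $U_1,U_2\in\mathcal U$ and $m_2\ge0$. Add to $(U_1,0)$ the device $(U_2,m_2)$ of size $\sigma$ at the origin. For small $\sigma$ the total field belongs to $\mathcal U$. Let $W_\sigma^\xi$ be the corrector of the sum, and $W_1^\xi,W_2^\xi$ those of the two parts.

Since $W_1^\xi$ is smooth, $W_\sigma^\xi-W_1^\xi$ solves a uniformly coercive problem whose right side has norm $O(\sigma^{1/2})$. Therefore $(W_\sigma^\xi-W_1^\xi)(\sigma\,\cdot)$ is bounded in $\dot V$. Testing with compactly supported fields identifies its limit:
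\[
W_\sigma^\xi(\sigma\,\cdot)\rightharpoonup W_2^{L(U_1)\xi}\quad\text{in }H^1_{\rm loc}.
\]
If $m_2=0$, the convergence is uniform near $0$ by interior regularity. So the closure $\mathcal L$ of $L(\mathcal U)$ is stable under products. If instead $(U_2,m_2)=(0,1_B)$, its drag matrix is $\kappa\mathrm I$ by symmetry, with $\kappa|\xi|^2=\norm{\md W_2^\xi}^2+\int_B|W_2^\xi|^2>0$. The drag matrix of the sum is then $\sigma(\kappa L(U_1)+o(1))$.

Now let $Q$ be a skew matrix. Take a divergence free $\Xi\in C_c^\infty(B)$ equal to $Qx$ near $0$, and put $U=\tau\Delta\Xi$, which lies in $\mathcal U$ for small $\tau$. To first order in $\tau$, the corrector equation is $-\Delta W+\nabla p=-\md U\cdot\xi$. Its solution is $\xi+\tau\,\md\Xi\cdot\xi$. Hence $L(U)=\mathrm I+\tau Q+O(\tau^2)$, and taking powers gives $e^Q\in\mathcal L$. So $\mathcal L$ contains all rotations. The $24$ rotations of a cube span the matrices and have sum zero, which proves the lemma.\epf

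These devices can produce any matrix, but their vortices carry kinetic energy proportional to its $L^1$ norm. The next lemma will make that norm small.

\begin{lemma}\label{res}
For small $\tau>0$ there are devices $(0,m_j^\tau)$, $1\le j\le18$, with $m_j^\tau$ uniformly bounded, whose drag matrices satisfy $\tau K_j^\tau\to K_j^0$. The $K_j^0$ and $\mathrm I$ positively span.
\end{lemma}

\pf The operator $\cK g=(\cG*g)|_B$ on $L^2(B)^3$ is compact, symmetric and nonnegative. Let $1/\lambda_0$ be its norm and $E$ the corresponding eigenspace. Then $\norm{\md w}^2\ge\lambda_0\int_B|w|^2$ on $\dot V$.

For constant $g$ we have $(\cK g,g)=\frac23\cdot\frac25\norm g^2$. Here $\frac25$ is the mean over $B$ of the Newtonian potential of $1_B$, and $\frac23$ is the angular mean of the Leray projector. If $g$ has mean zero, then $(\cK g,g)\le\frac14\norm g^2$ by Poincar\'e's inequality, since the first nonzero Neumann eigenvalue of $B$ is $4.33\ldots$. As $\frac14<\frac4{15}$, the map $g\mapsto\int_Bg$ is injective on $E$.

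This map commutes with $O(3)$, so it is a multiple $\kappa>0$ of an isometry of $E$ onto $\R^3$. Write the inverse isometry as $\xi\mapsto\Phi(x)\xi$. By symmetry, $\Phi(x)$ acts as a number $\phi_1(|x|)$ on $x$ and as a number $\phi_2(|x|)$ on $x^\perp$. Its columns are smooth and divergence free in $B$, so $(r^2\phi_1)'=2r\phi_2$. Thus $(r^4\phi_1^2)'=4r^3\phi_1\phi_2$, and $\phi_1\phi_2$ cannot vanish identically. Choose a smooth $\chi\ge0$ with $\int\chi=1$, compactly supported where $\Phi$ is invertible.

For a small matrix $N_1$, the field $N=\mathrm I+\chi\Phi^{-T}N_1\Phi^{-1}$ has uniformly positive symmetric part, and $\int_B\Phi^TN\Phi=\mathrm I+N_1$. Put $m^\tau=-\lambda_0(\mathrm I-\tau N)1_B$. Then \eqref{coer} holds with $c_0$ of order $\tau$. On $B$ the corrector satisfies
\[
(\mathrm I-\lambda_0\cK)W+\tau\lambda_0\cK NW=\xi .
\]
Its component orthogonal to $E$ is $O(1+\tau\norm W_{L^2(B)})$. Projection on $E$ then gives $\tau W\to\kappa\Phi(\mathrm I+N_1)^{-1}\xi$. Therefore $\tau K^\tau\to-\lambda_0\kappa^2(\mathrm I+N_1)^{-1}$. We choose $N_1$ so that $(\mathrm I+N_1)^{-1}=\mathrm I\pm c\,e_k\otimes e_l$, with $c>0$ small and $1\le k,l\le3$.\epf

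\begin{theorem}\label{th:scalar}
The systems $\cN(\mu,F)$ with a bounded scalar $\mu\ge0$ and $F\in L^2$ track.
\end{theorem}

\pf Given $\gamma>0$, Theorem \ref{th:matrix} provides $M,F$ with $\cE_0(\cN(M,F))<\gamma$. By Lemma \ref{stab} for a constant sequence, $\cE_\delta(\cN(M,F))<2\gamma$ for some $\delta\in(0,\gamma)$.

By Lemma \ref{res}, $M=\mu\mathrm I+\sum\theta_jK_j^\tau$ with nonnegative $\mu,\theta_j\in C_c(D)$ and $\theta_j\le C\tau|M|$. The corresponding cloud satisfies $\limsup\norm{m_\eps}_1\le C\tau\norm M_1$. Apply Lemmas \ref{cloud} and \ref{stab}, and then case (a). Since $\tau$ is arbitrary, we obtain $m\in C_c(D;\R^{3\times3})$ with $\norm m_1$ as small as we wish and
\[
\cE_\delta(\cN(\mu\mathrm I+m,F))<8\gamma .
\]

Now represent $m$ by a cloud $(U_\eps,m_\eps)$ of the devices of Lemma \ref{rot}. Then $m_\eps$ is a nonnegative scalar and $U_\eps\rightharpoonup0$ in $L^2$. Moreover $\limsup\norm{U_\eps}^2\le C\norm m_1$, which we may assume to be less than $\delta$. Put
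\[
F_\eps=F-\Delta U_\eps+\md U_\eps\cdot U_\eps+(\mu+m_\eps)U_\eps ,
\]
and choose $Z\in h+V$ vanishing near the supports of $\mu$ and $m$.

Let $y$ be a $0$-solution of $\cN(\mu+m_\eps,F_\eps)$, written with the lifting $Z+U_\eps$. Substitution in \eqref{weak} and \eqref{energy} shows that $y-U_\eps$ is a $0$-solution of $(V,a_\mu+\fa_\eps,Z,F+\Delta Z)$, with initial datum $y_0-U_\eps$ and the same $\fd$. By Lemma \ref{cloud}, these systems converge to $\cN(\mu\mathrm I+m,F)$. Lemma \ref{stab} gives
\[
\limsup_{\eps\to0}\cE_0(\cN(\mu+m_\eps,F_\eps))\le32\gamma+2\delta\le34\gamma .
\]
This proves the theorem.\epf

\subsection{Removal of the steady force}

A strongly resistive porous wall imposes its own Darcy flow on the fluid. The next lemma makes this precise.

\begin{lemma}\label{darcy}
Let $P$ be a Lipschitz function on $D$ with $\nabla P=0$ a.e. outside a measurable set $G$. Let $Z\in h+V$ be equal on $G$ to $-k\nabla P$, with $k\ge0$ measurable, and suppose that $(\md Z,\md\vp)=0$ for all $\vp\in V_G$. Then for every bounded $\mu_0\geq 0$, the system $(V_G,a_{\mu_0},Z,-\mu_0Z)$ is a limit of systems $\cN(\mu_0+\mu_n,0)$ with bounded scalars $\mu_n\ge0$.
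\end{lemma}

\pf Put $\mu=1/k\in(0,\infty]$ on $G$ and $\mu=0$ elsewhere, with the convention $\infty\cdot0=0$. Then $\int\mu|Z|^2=\int|\nabla P||Z|<\infty$. If $\vp\in V$ and $\int\mu|\vp|^2<\infty$, then $\vp=0$ where $\mu=\infty$, and so
\[
\int\mu Z\cdot\vp=-\int_D\nabla P\cdot\vp=0 .
\]
Hence the minimizer of $\norm{\md u}^2+n\int\mu|u|^2$ on $h+V$ also minimizes $\norm{\md u}^2+n\int\mu|u-Z|^2$. As $n\to\infty$, it converges weakly in $H^1$ to the minimizer of $\norm{\md u}$ on $Z+V_G$, which is $Z$.

By monotone convergence, this remains true if $n\mu$ is replaced by $\mu_n=\min(n\mu,N_n)$ with $N_n\to\infty$ fast enough. Let $Z_n$ be these minimizers. Then $Z_n\to Z$ in $L^4$, and $\cN(\mu_0+\mu_n,0)=(V,a_{\mu_0+\mu_n},Z_n,-\mu_0Z_n)$. We conclude by case (c).\epf

A thin pipe can deliver only a tiny flux if its velocity is to be small in $L^4$. We therefore need a wall that turns a small normal flux into a large tangential velocity. In the next lemma, periodic means $2\pi$-periodic in $Y_1$.

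\begin{lemma}\label{cell}
There are arbitrarily large $\gamma$ for which one can find $L>0$, a smooth periodic graph $\Sigma$ in the plane strip $|Y_2|<L$, and periodic Lipschitz functions $P_0$ and $\beta=(-\p_2\psi,\p_1\psi)$ with the following properties.
\begin{itemize}
\item[(1)] For $Y_2\le-L$, we have $P_0=1$ and $\psi=Y_1$.
\item[(2)] Between $Y_2=-L$ and $\Sigma$, we have $0<P_0<1$, and $\beta$ is a positive multiple of $-\nabla P_0$.
\item[(3)] Above $\Sigma$, we have $P_0=0$, and $\beta$ is a Stokes flow, smooth up to $\Sigma$. Its pressure $q$ and the function $\tilde\psi=\psi-Y_1+\gamma Y_2$ decay exponentially with all derivatives.
\end{itemize}
\end{lemma}

\pf Fix $0<m<1$ and write $\tau=e^{i\zeta}$. The map $Y=Y_1+iY_2=\zeta+im\tau$ sends the upper half plane conformally onto the region above a smooth periodic graph $\Sigma=\{Y_2=\eta(Y_1)\}$ with $|\eta|<1$. Put
\begin{gather*}
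F=\frac{m\tau}2,\qquad F'=\frac{\mathrm dF}{\mathrm dY}=\frac{im\tau}{2(1-m\tau)},\qquad G=-\frac{m\tau}2-\frac{m^2(1+\tau^2)}{2(1-m\tau)},\\
\beta_1^*+i\beta_2^*=Y_2-F+2iY_2\overline{F'}+\overline G,\qquad p^*=4\operatorname{Re}F' .
\end{gather*}
Since $F$ and $G$ are holomorphic, $(\beta^*,p^*)$ solves the Stokes system. On $\Sigma$ we have $|\tau|=1$ and $2Y_2=m(\tau+\bar\tau)$, so $\beta^*=0$ there. As $Y_2\to\infty$, both $\beta^*-(Y_2-m^2/2,0)$ and $p^*$ decay exponentially. On $\Sigma$,
\[
p^*=-\frac{2m\sin\zeta}{1-2m\cos\zeta+m^2},
\]
and this equals $-2m/(1-m^2)$ at some point $Y^*$.

Below $\Sigma$ define
\[
P_1=\chi(Y_2)\eta(Y_1)-Y_2-\kappa(Y_2)\cos(Y_1-c).
\]
Here $\chi$ is smooth, equal to $1$ for $Y_2\ge-1$ and to $0$ for $Y_2\le-3$, with $|\chi'|\le1$. The smooth function $\kappa\ge0$ has compact support in $Y_2<-3$, and $|\kappa'|\le1/2$. Then $\p_2P_1<0$, and $P_1=0$ on $\Sigma$. Choose $c$ so that the gradient line through $(c,-3)$ ends at $Y^*$.

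Solve the transport equation $\mdiv(k\nabla P_1)=0$ with $k=1$ far below, and set $\beta=-k\nabla P_1$. Then $k>0$ and $\beta$ is normal to $\Sigma$. For $Y_2<-3$ the streamlines satisfy
\[
\frac{\mathrm dY_1}{\mathrm dY_2}=-\frac{\kappa\sin(Y_1-c)}{1+\kappa'\cos(Y_1-c)} .
\]
So as $\int\kappa\to\infty$, the flux measure $\beta\cdot n\dd s$ on one period of $\Sigma$ converges to $2\pi\delta_{Y^*}$, where $n$ is the upward normal.

Extend $\beta$ above $\Sigma$ as the periodic Stokes flow with finite Dirichlet integral. By Fourier series it converges exponentially to a constant $(\gamma,1)$. Apply Green's formula to $\beta$ and $\beta^*$. Since $n\cdot\p_n\beta^*=0$ on $\Sigma$, it gives
\[
2\pi\gamma=-\int_\Sigma p^*\beta\cdot n\dd s .
\]
Hence $\gamma$ can be made arbitrarily close to $2m/(1-m^2)$, which is large for $m$ near $1$. A vertical translation removes the limiting constant of $\tilde\psi$. Finally take $L$ large, and let $P_0$ be $P_1$ divided by its value on $Y_2=-L$, extended by $1$ below this line and by $0$ above $\Sigma$.\epf

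\begin{theorem}\label{th:passive}
The systems $\cN(\mu,0)$ with $0\le\mu\in C_c(D)$ track.
\end{theorem}

\pf {\it Step 1: reduction.} We can write $\cN(\mu_0,F)=(V,a_{\mu_0},Z,-\mu_0Z)$ with $Z=h+A^{-1}(\Delta h+F)$. By Theorem \ref{th:scalar} and Lemma \ref{dense}, the systems
\begin{equation}\label{zstar}
(V,a_{\mu_0},Z_*,-\mu_0Z_*),\qquad Z_*=h+A^{-1}\Delta h+\sum v_{\Gamma_i},
\end{equation}
track, where the $\Gamma_i$ are disjoint rods. Coefficients and signs have been absorbed in the densities and orientations. We take the fields $k_i^r$ supported in disjoint closed cylinders around the rods. By Lemma \ref{stab} and case (a), it suffices to show that \eqref{zstar} is a limit of systems as in Lemma \ref{darcy}.

{\it Step 2: the plate and the pipe.} Take $c<c'<c_1$ close to $\min_{\bar D}e\cdot x$, and call $D\cap\{c<e\cdot x<c'\}$ the plate. Since $D$ is connected, for $c'-c$ small there is a smooth embedded arc $\Gamma\subset D$ as follows. It starts in $\{e\cdot x<c\}$, crosses a neighborhood of the plate in a straight line parallel to $e$, and then stays in $\{e\cdot x>c'\}$. It runs through all the rods in their given directions, meets the cylinders only along their axes, and ends beyond the last one. Let $\mathsf a(s)$ be the sum of the densities along $\Gamma$.

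Fix $r_1$ such that tubular coordinates are valid for $\vr\le2r_1$ and this tube meets the plate only along the straight part. Let $r$ be small, with $\sqrt r<r_1$, and let $\gamma$ be as in Lemma \ref{cell}. Put
\[
\Theta(s)=-\frac{r\log(1/r)}\gamma\int_s^\infty\mathsf a,\qquad u^f=\mathsf u[\Theta(s)\chi_1(s)\chi_2(\vr)]\in V .
\]
Here $\chi_1$ vanishes near the start of $\Gamma$ and equals $1$ from some point before the plate onward. The function $\chi_2$ equals $1$ on $[r/2,r_1]$ and is supported in $(r/4,2r_1)$. The field $u^f$ carries fluid along $\Gamma$ and releases it along the rods. For fixed $r$ it is $O(1/\gamma)$ in $C^1$.

With $h^r$ from Lemma \ref{cut}, define $Z=h^r+u^f+\sum k_i^r$, except in the layers $|z|<r/4$ around the rods, where $z=\vr-r$. In these layers the stream function of that sum is $\Theta(s)$ for $z<0$, and it is
\[
\Psi_+=\Theta(s)-\mathsf a(s)\Phi_r(\vr)=\Theta(s-\gamma z)+O(z^2)
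\]
for $z>0$. We join the two sides by Lemma \ref{cell}. For small $\eps$ let $Y=(s,z)/\eps$, and in the layers put $Z=\mathsf u[\Psi_\eps]$, where
\begin{multline*}
\Psi_\eps=\Psi_++\chi_3(Y_2)\big[\Theta(s-\gamma z)-\Psi_+\big]\\
+\chi_4(z)\big[\Theta(\eps\psi(Y))-\Theta(s-\gamma z)\big].
\end{multline*}
The function $\Psi_+$ is given by the same formula for $z<0$. The cutoff $\chi_3$ equals $1$ for $Y_2\le L$ and $0$ for $Y_2\ge L+1$, and $\chi_4$ equals $1$ for $z\le r/8$ and $0$ near $z=r/4$. Thus $\Psi_\eps=\Theta(\eps\psi)$ for $z\le L\eps$, and $\Psi_\eps=\Theta(s)$ for $z\le-L\eps$. So $Z\in h+V$. It is bounded uniformly in $\eps$, and it converges a.e. to $h^r+u^f+\sum k_i^r$ as $\eps\to0$.

Let $P_e$ be the continuous function of $e\cdot x$ which is $1$ before the plate, $0$ after it, and affine in between. Put
\[
P=\max\{P_e,\ \chi_5(s)P_0(Y)\},\qquad G=\{0<P<1\},
\]
where the cutoff $\chi_5$ vanishes at both ends of $\Gamma$ and equals $1$ except close to them. We claim that $Z$ is a nonnegative multiple of $-\nabla P$ on $G$. Along the rods, $Z=\vr^{-1}\Theta'(\eps\psi)\beta(Y)$ in the frame $(e_s,e_\vr)$, and $\Theta'\ge0$. On the rest of $G\cap\{\vr<2r\}$ we have $Z=0$. The remaining part of $G$ lies in the plate. There $Z=h^r$ for $\vr<r_1$, and $Z=(1+O(1/\gamma))e$ elsewhere. This proves the claim for large $\gamma$.

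{\it Step 3: the residual.} For fixed $r$ and $\gamma$, we show that
\begin{equation}\label{resid}
(\md Z,\md\vp)=\Big\langle-\Delta(h^r+u^f)+\sum g_i^r,\vp\Big\rangle+O(\eps^{1/2})\norm{\md\vp}\qquad(\vp\in V_G).
\end{equation}
Inside the pipe $Z=h^r+u^f$, so only the region above the graph $\eps\Sigma$ needs attention.

The term $\Psi_+$ gives the main term of \eqref{resid}, after an integration by parts in $k^\sharp$. The region differs from $\{z>0\}$ by a set of measure $O(\eps)$, which causes an admissible error. The term with $\chi_3$ has bounded second derivatives and is supported in $|z|\le C\eps$, so it also contributes only to the error.

By Taylor's formula, the velocity coming from the term with $\chi_4$ is
\[
u^b=r^{-1}\chi_4(z)\Theta'(s)\big(\beta(Y)-(\gamma,1)\big),
\]
up to a field with gradient $O(e^{-c_2z/\eps})$ for some $c_2>0$. Put $p^b=(\eps r)^{-1}\chi_4\Theta'q(Y)$. The terms of order $\eps^{-2}$ in $-\Delta u^b+\nabla p^b$ cancel, and what remains is $O(\eps^{-1}e^{-c_2z/\eps})$. Since $\vp$ vanishes on the graph, $|\vp|\le C(|z|+\eps)^{1/2}\norm{\p_z\vp}_{L^2(\mathrm dz)}$ on each radial line. Integration by parts now proves \eqref{resid}.

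{\it Step 4: the limit.} Choose successively $c'$ close to $\min_{\bar D}e\cdot x$, then $r$ small, $\gamma$ large and $\eps$ small. By \eqref{kconv} and \eqref{resid} we obtain sequences $G_n$, $Z_n$ and $g_n\in V'$ such that $(\md Z_n,\md\vp)=\langle g_n,\vp\rangle$ on $V_{G_n}$ and
\[
Z_n\to h+\sum k_i^0\ \text{ in }L^4,\qquad g_n\to-\Delta h+\sum g_i^0\ \text{ in }V'.
\]
The set $G$ lies in $\{e\cdot x<c'\}\cup\{\vr<2r\}$. So by Lemma \ref{cut} we can also arrange that the projections $\Pi_n$ of $V$ onto $V_{G_n}$ converge strongly to the identity.

The field $Z_n'=Z_n-\Pi_nA^{-1}g_n$ equals $Z_n$ on $G_n$ and satisfies the hypotheses of Lemma \ref{darcy}. It converges to $Z_*$ in $L^4$. By case (b), the systems $(V_{G_n},a_{\mu_0},Z_n',-\mu_0Z_n')$ converge to \eqref{zstar}.\epf

\subsection{Construction of the body}

\noindent{\bf Proof of Theorem \ref{main}.}\; Take $\cN(\mu,0)$ from Theorem \ref{th:passive} with small error; by case (a) we may assume $\mu\not\equiv0$. Apply Lemma \ref{cloud} with the solid ball, $\theta=\mu/6\pi$ and $M_0=0$. By Lemma \ref{stab} we get a finite union $S_0$ of disjoint closed balls, of arbitrarily small volume, for which $(V_{S_0},a_0,Z,\Delta Z)$ has small error.

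Join the balls in a chain by disjoint smooth arcs in $D\setminus S_0$. Thicken the arcs to radius less than $r$ and round the junctions. This gives bodies $S_r\supset S_0$, diffeomorphic to a ball, with $|S_r|\to|S_0|$. Smooth divergence free fields with compact support in $D\setminus S_0$ are dense in $V_{S_0}$. So Lemma \ref{cut} shows that case (b) applies to $V_{S_r}\subset V_{S_0}$. Choose $Z$ vanishing near $S_0$ and the arcs. A last use of Lemma \ref{stab} shows that $(V_{S_r},a_0,Z,\Delta Z)$ has small error for small $r$. Every Leray--Hopf solution around $S_r$ is a $0$-solution of this system.\epf

\section{The optimal value and counterexamples}

\subsection{The optimal value of the tracking problem}

Let $0\le m_1<m_2\le|D|$, and let $\mathcal O$ be the set of domains $\Omega=D\setminus S$, where $S$ is a body with $m_1<|S|<m_2$. Denote by $\mathcal A(\Omega)$ the set of divergence free fields in $L^2(\Omega)^3$ with normal trace $y_\infty\cdot n$ on $\p D$ and $0$ on $\p S$.

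\begin{corollary}
Assume {\rm(H)}, and let $y_0\in h+H$ and $y_d\in L^2((0,T)\times D)^3$. However the Leray--Hopf solution is chosen in each domain,
\[
\inf_{\Omega\in\mathcal O}J_1(\Omega)=\inf_{\Omega\in\mathcal O}\frac12\int_0^T\operatorname{dist}_{L^2(\Omega)}\big(y_d(t),\mathcal A(\Omega)\big)^2\dd t .
\]
In particular, the optimal value does not depend on $\alpha$, $f$ or $y_0$. It is zero if $m_1=0$ and $y_d$ takes values in $h+H$.
\end{corollary}

\pf The inequality $\ge$ holds because $y(t)\in\mathcal A(\Omega)$. Conversely, fix $\Omega=D\setminus S\in\mathcal O$. Cutting off $\Psi_\infty$ near $S$ shows that (H) holds with $\Omega$ in place of $D$. The projection of $y_d$ on $\mathcal A(\Omega)$ is a limit in $L^2((0,T)\times\Omega)$ of continuous paths in $\mathcal A(\Omega)$ which start at the projection of $y_0$. Theorem \ref{main} provides a body $S'\subset\Omega$ of arbitrarily small volume whose flows follow such a path. Then $\Omega\setminus S'\in\mathcal O$, and this gives the inequality $\le$. The last assertion follows by the same argument in $D$.\epf

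In the last case a minimizer can exist only if $y_d$ is itself a Navier--Stokes flow around some body.

\subsection{Counterexamples}

\begin{theorem}
Let $f=0$. The conclusion of Theorem \ref{main} fails for some smooth $y_d$ in each of the following situations:
\begin{itemize}
\item[(1)] $y_\infty=0$;
\item[(2)] the term $\md y\cdot y$ is removed from \eqref{ns};
\item[(3)] $D$ is the unit disc of the plane, $y_\infty=e$, and the bodies are connected.
\end{itemize}
\end{theorem}

\pf In case (1), the energy inequality gives $\norm{y(t)}\le\norm{y_0}$ for every body.

In case (2), $y(t+\tau)-y(t)$ solves the Stokes system with zero boundary data, so its norm does not increase with $t$. This property passes to limits, and it excludes $y_d=h+t^2v$ with $0\ne v\in V$.

In case (3), let $y_d$ have the stream function
\[
\psi_d=\psi_e+\zeta(x)(t+t^2x_1+t^3x_2),\qquad\zeta=(1-|x|^2)^2,
\]
where $\psi_e$ is the linear stream function of $e$. Suppose that the flows around bodies $S_n$ converge to $y_d$. We may assume that $S_n$ converges to a compact connected set $K$ in the Hausdorff distance.

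If $K$ is a point, then $y_d$ solves the Navier--Stokes equations in $D\setminus K$. At $t=0$ the vorticity equation gives $\Delta\zeta=0$, which is false.

Otherwise, fix $t$ and extend all stream functions by $\psi_e$ outside $D$. They converge in $H^1_{\rm loc}$, so a subsequence converges uniformly on almost every circle about a given point of $K$. Each small such circle meets $S_n$ for large $n$, and the stream function is constant on $S_n$. Hence $\psi_d(\cdot,t)$ is constant on $K$ for every $t$. So $\zeta$, $\zeta x_1$, $\zeta x_2$ and $\psi_e$ are constant on $K$. The first three force $K$ to contain an arc of $\p D$, and $\psi_e$ is not constant on an arc.\epf

\section{Conclusion}

A fixed body in a steady three-dimensional stream can make the Navier--Stokes flow follow any incompressible motion, at any Reynolds number. Under a volume constraint alone, the state equation therefore has no influence on the optimal value of the tracking problem beyond incompressibility and the normal boundary condition. Any further limit on performance must come from additional restrictions, such as bounds on the complexity of the body or on the dissipated power.

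Our bodies are extremely intricate, and the proof gives no bound for either quantity. Finding the best tracking error under such bounds is a natural next problem. We also leave open the case of general nonzero boundary data, in particular a tangentially moving wall, and the case of planar bodies with many components.

\end{document}
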